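# A short proof of the camera constraints for the projected Huber distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution which locates an object from one image should keep depth uncertainty apart from image uncertainty, and should be easy to fuse across cameras. Mohlin and Sullivan express these demands as seven constraints. Their main result is that the *projected Huber distribution* satisfies all seven. In this work we give a short proof, based on one linear change of variables, which evaluates no integral and replaces their four-region tail estimate by one inequality. We also show that their companion result, which excludes distributions with independent depth and image position, is false as stated. We prove a corrected version which is sharp up to a constant.

## 1 Introduction

Probabilistic estimates of 3d position are used for tasks such as 1) merging several views, 2) placing an object on a known ground plane and 3) choosing a safety margin. The first two are convex problems when the density is log concave. The third requires a model which can be uncertain about depth while being precise in the image.

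Mohlin & Sullivan (2023), from here on MS, construct a distribution with both properties. Our proof of their theorem rests on one observation: the distribution is a linear image of a pair of independent variables. The shape constraints can be read off from that pair, and the variances are set by scaling it.

The theorem is stated in section 4.1 and proved in full in sections 4.2 and 4.3. That proof uses nothing from the appendices, which treat the accompanying propositions.

## 2 Prior work

The radial Huber distribution was introduced for keypoint regression by Mohlin et al. (2021). The projected version and the constraints are due to MS. Theirs is the only earlier proof of the theorem that we know of.

MS obtain constraint 1 from closed forms for the moments, derived over three appendices (D–F). They prove constraint 6 by splitting space into four regions, two of which meet along $z=(x^2+y^2)^{1/4}$. Convexity and continuity are treated separately.

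The change of variables we use is theirs. They apply it to prove convexity (their appendix G.1) and to integrate over planes of constant depth. Our contribution is to apply it to the joint law, which makes the moment formulas and the splitting unnecessary for the theorem.

Our corrected result on independent depth uses a classical moment inequality. It goes back to Barlow et al. (1963) and Borell (1973), and is inequality (4.1) of Bobkov & Madiman (2011). We include a proof. The last step of that argument is in the spirit of the mean–mode bound of Johnson & Rogers (1951) and the generalized unimodality of Olshen & Savage (1970).

## 3 Motivation

This section recalls the constraints and describes what follows from them.

### 3.1 Notation

A pinhole camera has focal length $f$ and an $S\times S$ sensor. A point in camera coordinates is $v=(x,y,z)$. When $z>0$ its projected coordinates are $u=(u_1,u_2)=(x/z,y/z)$. The field of view consists of the points with $z>0$ and
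$$u\in W=(-\omega,\omega)^2,\qquad \omega=S/(2f).$$

Vector norms are Euclidean, $\mathbf S^2_{++}$ is the set of symmetric positive definite $2\times2$ matrices, and $|A|$ is a determinant. The variance of a vector means its covariance matrix. The *relative depth variance* is
$$\rho=\operatorname{Var}[z]/E[z]^2 .$$

### 3.2 Constraints on the estimated distribution

The constraints of MS concern a family of probability densities $p(v\mid\theta)$ on $\mathbb R^3$.

**Constraint 1:** The two variances can be chosen freely. Formally, for each $d>0$ and $\Sigma\in\mathbf S^2_{++}$, some $\theta$ gives $\operatorname{Var}[z]=d$ and $\operatorname{Var}[u]=\Sigma$.

**Constraint 2:** The prediction describes sensor position and depth per focal length. Formally, the law of $(fu,z/f)$ is determined by $\theta$ and does not otherwise depend on $f$. This is equation (3) of MS, phrased for laws so that the Jacobian is accounted for.

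**Constraint 3:** $p(v)=0$ when $z<0$.

**Constraint 4:** $p(v)>0$ throughout the field of view.

**Constraint 5:** $-\log p$ is convex as a function into $(-\infty,\infty]$.

**Constraint 6:** $p(v)\to0$ as $\|v\|\to\infty$, and $p(v)=0$ when $z=0$.

**Constraint 7:** $p$ is continuous on $\mathbb R^3$.

### 3.3 Properties which follow from the constraints

We say that a density *decomposes* if, for $z>0$,
$$p(v)=\varphi(u)\psi(z)\tag{1}$$
with nonnegative factors. The density of $(u,z)$ is then $\varphi(u)\,z^2\psi(z)$, so $u$ and $z$ are independent.

Proposition 1 of MS asserts that decomposing densities which are twice differentiable at some point cannot meet all the constraints. This needs a correction.

**Proposition 1:** There is a family of decomposing densities, each smooth on an open subset of its support, which satisfies constraints 1–7.

Proof in appendix A.1.

The example reaches high image precision by moving the object far away, which constraint 1 allows. The obstruction MS describe does hold once depth uncertainty is measured relative to depth.

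**Proposition 2:** Every decomposing density which satisfies constraints 3–7 has
$$\operatorname{Var}[x/z]\ge \omega^2\rho^2/e .$$
Conversely, for each $\rho\in(0,1/3)$ there is such a density with $\operatorname{Var}[x/z]\le6\omega^2\rho^2$.

Proof in appendix A.3. No differentiability is assumed.

**Proposition 3 (MS):** Suppose finitely many cameras give densities which satisfy constraints 3–7. Let $H$ be $\mathbb R^3$ or a plane, and suppose that some point of $H$ is in every field of view. Then the product of the densities attains a positive maximum on $H$, and finding it is a convex problem.

Proof in appendix B.

## 4 Method

### 4.1 Projected Huber distribution

The Huber function is $h(r)=r^2/2$ for $0\le r\le1$ and $h(r)=r-1/2$ for $r>1$. It is continuous, increasing and convex, and $h(r)\ge r-1/2$.

The parameters are $\mu_p=(\mu_x,\mu_y)\in\mathbb R^2$, $\mu_z>0$, $A\in\mathbf S^2_{++}$ and $a>0$. The density is zero for $z\le0$, and for $z>0$ it is
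$$p(v)=\frac1K\exp\left(-h\Big(\|A(u-\mu_p)\|\frac z{\mu_z}\Big)-a\max\Big(\frac z{\mu_z},\frac{\mu_z}z\Big)\right),\tag{2}$$
where $K$ is the normalizing factor.

**Theorem (MS):** For all parameter values, (2) defines a probability density. The family satisfies constraints 1 and 3–7. With the parameterization in section 4.3 it also satisfies constraint 2.

The theorem does not need the explicit constants, but we record them for use in applications. With $\Gamma$ the upper incomplete gamma function, put
$$M_k=a^{-k-1}\Gamma(k+1,a)+a^{k+1}\Gamma(-k-1,a).$$

**Proposition 4:** The normalizing factor and the moments are
$$K=\frac{2\pi(1+e^{-1/2})\mu_z^3M_0}{|A|},\qquad E[u]=\mu_p,\qquad \operatorname{Var}[u]=\frac{2+13e^{-1/2}}{2+2e^{-1/2}}A^{-2},$$
$$E[z]=\mu_z\frac{M_1}{M_0},\qquad \operatorname{Var}[z]=\mu_z^2\,\frac{M_0M_2-M_1^2}{M_0^2}.$$
With the other parameters fixed, varying $a$ attains every value of $\operatorname{Var}[z]$ in $(0,\infty)$, and every value of $\rho$ in $(0,1)$.

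Proof in appendix C.

### 4.2 Proof for constraints

Consider the invertible linear map $v\mapsto(q,t)$ of $\mathbb R^3$ given by
$$q=\frac{A}{\mu_z}\begin{bmatrix}x-\mu_xz\\ y-\mu_yz\end{bmatrix},\qquad t=\frac z{\mu_z}.\tag{3}$$
Let $m(t)=\max(t,1/t)$ for $t>0$ and $m(t)=\infty$ for $t\le0$. As a function into $(0,\infty]$, $m$ is convex and continuous, and $m(t)\ge|t|$. On all of $\mathbb R^3$ we have $p=e^{-\Phi}/K$, where
$$\Phi=h(\|q\|)+a\,m(t)\ \ge\ \|q\|+a|t|-\tfrac12.\tag{4}$$
The inequality makes $e^{-\Phi}$ integrable, so $p$ is a probability density.

**Constraints 3 and 4:** $\Phi$ is finite exactly when $z>0$.

**Constraints 5 and 7:** Both terms of $\Phi$ are convex and continuous in $(q,t)$, which is linear in $v$.

**Constraint 6:** Since (3) is invertible, $\|q\|+a|t|$ is a norm of $v$. By (4), $\Phi\to\infty$ as $\|v\|\to\infty$. Also $\Phi=\infty$ when $z=0$.

**Constraint 1:** Fix any $a$. The pair $(q,t)$ has density proportional to $e^{-h(\|q\|)}e^{-am(t)}$. Thus $q$ and $t$ are independent, $q$ is rotation invariant, and their law involves no parameter except $a$. The second moments of $q$, $t$ and $1/t$ are finite, because $h(r)\ge r-1/2$ and $m(t)$ is at least both $t$ and $1/t$.

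It follows that $\operatorname{Var}[q/t]=\kappa I$ and $\operatorname{Var}[t]=\sigma^2$, with $\kappa,\sigma\in(0,\infty)$ depending at most on $a$. Solving (3) gives
$$u=\mu_p+A^{-1}q/t,\qquad z=\mu_zt,\tag{5}$$
and hence
$$\operatorname{Var}[u]=\kappa A^{-2},\qquad\operatorname{Var}[z]=\sigma^2\mu_z^2.$$
The choice $A=\sqrt\kappa\,\Sigma^{-1/2}$, $\mu_z=\sqrt d/\sigma$ gives the required variances.

### 4.3 Parameter remapping

Following MS, fix a constant $\mu_{z0}>0$ and use the coordinates $v_p=u/\omega$ and $z_p=z/(\mu_{z0}f)$. These are fixed multiples of $fu$ and $z/f$. The predicted parameters are $\theta=(B,\nu_p,\nu_z,a)$, where
$$\nu_z=\frac{\mu_z}{\mu_{z0}f},\qquad B=\frac{\omega A}{\nu_z},\qquad\nu_p=\frac{A\mu_p}{\nu_z}.\tag{6}$$
For each $f$ this is a bijective change of parameters onto $\mathbf S^2_{++}\times\mathbb R^2\times(0,\infty)^2$, so the family is unchanged.

**Constraint 2:** In these terms (5) reads
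$$z_p=\nu_zt,\qquad v_p=B^{-1}\Big(\nu_p+\frac q{\nu_zt}\Big).$$
The law of $(q,t)$ depends only on $a$, so the law of $(v_p,z_p)$ depends only on $\theta$. The theorem is proved. ∎

## 5 Discussion

Propositions 2 and 4 show what is gained by coupling $u$ and $z$ in (2). At any fixed $\rho\in(0,1)$ the projected Huber family attains every image covariance. A decomposing density which obeys constraints 3–7 has an image standard deviation of at least $S\rho/(2\sqrt e)$ pixels. For a 13% standard deviation in depth and $S=2000$, this is about 10 pixels.

Two of our formulas differ from those printed in MS. Their equation (29) for $B$ has an extra factor $f$ compared with (6). Their equation (18) for $\operatorname{Var}[u]$ has numerator $4+3e^{-1/2}$, where the integral gives $2+13e^{-1/2}$. This changes $\kappa$ from about $1.81$ to about $3.08$.

The theorem concerns convexity in the position $v$. MS separately claim that their training loss is convex in the network outputs when $a>1$. We do not make that claim, and it fails for their equation (35) as printed. For fixed $a$ and an output $w_2>0$ with $\nu_z=1+w_2/a>z_p$, that loss is an affine function of $w_2$ plus the strictly concave term $\log(1+w_2/a)$.

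## 6 Conclusion

In this work we have derived all seven constraints for the projected Huber distribution from its representation as a linear image of two independent variables. We have also replaced the impossibility statement for decomposing densities by a lower bound of the correct order.

## Appendix A: Independent depth and projected coordinates

### A.1 A decomposing family which satisfies the constraints

Here we prove proposition 1. Take $c,s>0$ and $L\in\mathbf S^2_{++}$ such that $\omega L$ has operator norm at most $1/\sqrt2$. Write $r_+=\max(r,0)$ and define
$$p(v)\propto\big(z-\|L(x,y)^T\|\big)_+^c\,e^{-z/s}.$$
For $z>0$ the right side equals $(1-\|Lu\|)_+^c\cdot z^ce^{-z/s}$, so $p$ decomposes. It is smooth where $0<\|L(x,y)^T\|<z$.

**Constraints 3–7:** The function is continuous and vanishes for $z\le0$. It is positive in the field of view, since $\|Lu\|<1$ on $W$. It is log concave because $z-\|L(x,y)^T\|$ is concave. On its support $\|v\|$ is at most a constant times $z$, and the function is at most $z^ce^{-z/s}$. It is therefore integrable and tends to zero at infinity.

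**Constraint 1:** The depth is gamma distributed with shape $c+3$ and scale $s$. The vector $Lu$ is rotation invariant, and its length has the beta density proportional to $r(1-r)^c$. Therefore
$$\operatorname{Var}[z]=(c+3)s^2,\qquad\rho=\frac1{c+3},\qquad\operatorname{Var}[u]=\frac{3L^{-2}}{(c+3)(c+4)}.\tag{7}$$
Given $\Sigma$, the solution $L$ of $\operatorname{Var}[u]=\Sigma$ tends to zero as $c\to\infty$, so it is admissible for large $c$. Then choose $s=\sqrt{d/(c+3)}$.

**Constraint 2:** The law of $(u/\omega,z/f)$ depends only on $\theta=(c,\omega L,s/f)$. ∎

The argument in appendix B of MS loses a factor $z^2$. The Hessian of $F(x/z)+g(z)$ has determinant $(z^2F''g''-F'^2)/z^4$, while they use $(F''g''-F'^2)/z^4$.

### A.2 A bound on relative variance

This section proves the classical inequality credited in section 2.

**Lemma:** Let $n\ge1$ and let $V:(0,\infty)\to\mathbb R$ be convex. If $z$ has density proportional to $z^{n-1}e^{-V(z)}$, then $\rho\le1/n$.

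**Proof:** Integrability forces the right derivative $V'$ to be positive somewhere. The supporting line there gives $e^{-V(z)}\le Ce^{-\varepsilon z}$, so the moments below are finite and the boundary terms vanish.

Put $r=E[z^2]/E[z]$, so that $E[z(z-r)]=0$. Monotonicity of $V'$ and integration by parts give
$$0\le E\big[z(z-r)(V'(z)-V'(r))\big]=E\big[z(z-r)V'(z)\big]=(n+1)E[z]-nr.$$
Hence $1+\rho=r/E[z]\le1+1/n$. ∎

### A.3 Proof of the lower bound

Here we prove proposition 2. Normalize (1) so that $\varphi$ is the density of $u$. Restricting $p$ to the plane $z=1$ shows that $\varphi$ is continuous, log concave and positive on $W$. Restricting $p$ to the $z$ axis shows that $g=-\log\psi$ is finite and convex. Both $u$ and $z$ thus have log concave densities, and so finite moments.

**Step 1: $\varphi$ cannot fall quickly towards a visible point.** Fix $b\in W$ and $u$ with $\varphi(u)>0$. The function
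$$j(\tau)=-\log\varphi(b+\tau(u-b))$$
is finite, continuous and convex on $(-\varepsilon,1]$ for some $\varepsilon>0$. Let $j'$ be its left derivative, let $g'$ be the right derivative of $g$, and set
$$c=\sup_{0<\tau<1}\big(-\tau j'(\tau)\big).$$
Monotonicity of $j'$ gives $c\le|j'(0)|$, and letting $\tau\to0$ gives $c\ge0$.

For $\lambda>0$, restrict $-\log p$ to the half line $(zb+\lambda(u-b),\,z)$, $z>\lambda$. The result is $j(\lambda/z)+g(z)$, which is convex by constraint 5. Given $0<z_1<z_2$ and $\tau\in(0,1)$, take $\lambda=\tau z_1$. Comparing the right derivatives at $z_1$ and $z_2$ gives
$$\frac{-\tau j'(\tau)}{z_1}+g'(z_1)\le\frac c{z_2}+g'(z_2).$$
Taking the supremum over $\tau$ shows that $c/z+g'(z)$ is nondecreasing. Hence $V=g+c\log z$ is convex.

The depth has density proportional to $z^2e^{-g}=z^{c+2}e^{-V}$, so the lemma gives $c\le1/\rho-3$. In particular $\rho\le1/3$. Integrating $-j'(\tau)\le(1/\rho-3)/\tau$ up to $1$ gives
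$$\varphi(b+\tau(u-b))\ge\tau^{1/\rho-3}\varphi(u),\qquad0<\tau<1.\tag{8}$$
This also holds when $\varphi(u)=0$, and hence for all $u\in\mathbb R^2$.

**Step 2: the variance.** Let $\bar u=E[u_1]$. Substitute $b+\tau(u-b)$ for the variable in the integral defining the variance. By (8) and Jensen's inequality,
$$\begin{aligned}\operatorname{Var}[u_1]&=\tau^2\int\big(b_1+\tau(u_1-b_1)-\bar u\big)^2\,\varphi(b+\tau(u-b))\,du\\&\ge\tau^{1/\rho-1}(1-\tau)^2(b_1-\bar u)^2.\end{aligned}$$
Choose $\tau=1-\rho$. Then $\tau^{1/\rho-1}\ge1/e$, because $-\log(1-\rho)\le\rho/(1-\rho)$. Since $\sup_{b\in W}|b_1-\bar u|\ge\omega$, the lower bound follows.

For the converse, take $c=1/\rho-3$ and $L=I/(\sqrt2\,\omega)$ in (7). ∎

## Appendix B: Multi-view fusion and ground planes

Here we prove proposition 3, by the compactness argument of MS. Rigid changes of coordinates preserve continuity, log concavity and decay at infinity, so we may work in a common frame.

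Each density is continuous and tends to zero at infinity, so the same holds for the product $P$. Choose $v_0\in H$ in every field of view. Then $P(v_0)>0$, and $\{v\in H:P(v)\ge P(v_0)\}$ is nonempty and compact. Hence $P$ attains a positive maximum on $H$. Finding it amounts to minimizing $-\log P$, a sum of convex functions, over an affine set. ∎

## Appendix C: Normalizing factor and moments

Here we prove proposition 4.

**Integrals.** Substituting $t\mapsto1/t$ on $(0,1)$ gives
$$\int_0^\infty t^ke^{-am(t)}\,dt=\int_1^\infty(t^k+t^{-k-2})e^{-at}\,dt=M_k.\tag{9}$$
Thus $E[t^k]=M_k/M_0$. Since $M_{-2}=M_0$, we have $E[t^{-2}]=1$.

For the radial part put $H_k=\int_0^\infty r^ke^{-h(r)}dr$. Splitting at $r=1$,
$$H_1=\big[-e^{-r^2/2}\big]_0^1+e^{-1/2}\int_0^\infty(1+s)e^{-s}ds=1+e^{-1/2},$$
$$H_3=\big[-(r^2+2)e^{-r^2/2}\big]_0^1+e^{-1/2}\int_0^\infty(1+s)^3e^{-s}ds=2+13e^{-1/2}.$$

**Constants.** The map (3) has determinant $|A|/\mu_z^3$, so $K=2\pi H_1M_0\mu_z^3/|A|$. Independence and rotation invariance give $E[q/t]=0$ and
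$$\kappa=\tfrac12E\big[\|q\|^2\big]\,E[t^{-2}]=\frac{H_3}{2H_1}.$$
The four moment formulas now follow from (5).

**Range of the depth variance.** Both $\operatorname{Var}[t]$ and $\rho=M_0M_2/M_1^2-1$ are continuous in $a$. Let $k\in\{0,1,2\}$.

As $a\to\infty$, the substitution $t=1+s/a$ in (9) and dominated convergence give $ae^aM_k\to2$. Hence $\operatorname{Var}[t]\to0$ and $\rho\to0$.

As $a\to0$, the term $t^{-k-2}$ contributes at most $1$ to (9), so $a^{k+1}M_k\to k!$. Hence $a^2\operatorname{Var}[t]\to1$ and $\rho\to1$.

The intermediate value theorem gives both ranges. ∎
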